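# Rare regions set the rate of inexact alternating minimization with convolutional dictionaries

Claude

*Autonomous unpublished manuscript*

## Abstract

Linear rates for dictionary-regularized image reconstruction rest on a Hoffman constant whose dependence on the image size is not controlled. We ask which rate remains on arbitrarily large images. We study the expected optimality gap per pixel after $K$ steps of inexact alternating minimization, with one proximal gradient step per block, for the denoising of white noise. For every dictionary generated by one filter, in every dimension, the gap is $\exp(-\min_s\{s+K\phi(s)\})$ up to logarithmic factors in the exponent, where $\phi(s)$ is the smallest $s$-sparse eigenvalue of the dictionary. The exponent is $K^{1/3}$ for the five-point Laplacian and $K^{3/7}$ for the five-point average. For overcomplete integer dictionaries with threshold $\lambda$ well above the noise level $\sigma$, we prove the bound $K^{-c\lambda^2/\sigma^2}$. A two-filter example shows that this is sharp up to the value of $c$, and that no solver with a polynomially growing Lipschitz constant, learned or not, does better than a power law.

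## 1 Introduction

We study the dictionary-regularized objective
$$F(x,z;y)=\|Tx-y\|^2+\lambda_1\|Dz-x\|^2+\lambda_2\|z\|_1, \tag{1}$$
where $x$ is an image, $z$ holds the coefficients of a convolutional dictionary $D$, and the data $y$ is random. The basic inexact alternating scheme for (1) is
$$x^{k+1}=\operatorname*{argmin}_x F(x,z^k),\qquad z^{k+1}=\mathcal S_{\lambda_2/L_z}\Big(z^k-\tfrac{2\lambda_1}{L_z}D^T(Dz^k-x^{k+1})\Big), \tag{2}$$
with soft-thresholding $\mathcal S$ and step size $1/L_z$. For $T=I$ this is the baseline of Häusner et al. (2026) with one inner iteration. Their learned $z$-update is also initialized at this step.

Häusner et al. bound the expected gap by a geometric term plus a discounted sum of expected subproblem errors. They distinguish geometric, polynomial and bounded errors, and leave the decay of the errors as a hypothesis. For a fixed image size and bounded data, Hoffman's error bound places (2) in the geometric regime. However, the constant covers every active set that can occur anywhere in the image, and they note that it cannot be computed at their scale.

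Since the updates are convolutional, the same solver runs on images of any size. It is therefore natural to ask: *how fast does the expected gap per pixel decay, uniformly in the size of the image?* We show that the answer is decided by rare patches on which many atoms are active at once. Our contributions are the following:

- In Section 3, we replace the Hoffman constant by a spectral quantity, with high probability over the data and for any design matrix (Theorem 1).
- In Section 4, we determine the rate for every single filter, noise level and threshold, up to logarithms in the exponent (Theorem 2). We then compute stretched-exponential rates from the zeros of the symbol of the filter (Corollary 1).
- In Section 5, we prove a power law for overcomplete dictionaries (Theorem 3), and a matching lower bound for one dictionary that covers all Lipschitz solvers (Theorem 4).

All proofs are in the appendix.

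## 2 Related work

### 2.1 Rates for sparse coding

**Worst-case and local rates.** Scheme (2) reduces to ISTA, whose gap is $O(\|z^*\|^2/K)$, against $O(\|z^*\|^2/K^2)$ for FISTA (Beck and Teboulle, 2009). Global linear rates follow from Hoffman constants (Bolte et al., 2017; Necoara et al., 2019), for which Chaudhry et al. (2026) give explicit bounds. Sharper rates hold once the active set is identified (Bredies and Lorenz, 2008; Tao et al., 2016). These linear rates are limited by the worst part of the image. To our knowledge, $1/K$ was the only rate available for (2) on arbitrarily large images without strong convexity.

**Random problems.** Agarwal et al. (2012) prove geometric convergence up to statistical precision under restricted strong convexity. Papyan et al. (2017) give recovery guarantees for convolutional dictionaries when every patch is sufficiently sparse. We treat the patches where such a condition fails. Average-case analyses of quadratics (Pedregosa and Scieur, 2020) and the smoothed analysis of Cortild and Cartis (2026) use random matrices. Here the matrix is fixed and the randomness enters through the active set.

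### 2.2 Rare-region effects

Balancing the probability of a region against its relaxation time is classical. It gives the exponent $d/(d+2)$ for a random walk among traps (Donsker and Varadhan, 1979) and the non-universal power laws of Griffiths phases (Vojta, 2006). Klopp and Wolff (2002) showed that the Lifshitz exponent of a planar random Schrödinger operator depends on the geometry of the band edge. We borrow this picture. Those results concern independent disorder fixed in advance, whereas our potential is the dependent dual slack of the problem being solved, and the iteration is nonlinear.

Theorem 1 adapts the random sampling argument of Rudelson (1999) and Candès et al. (2006), using matrix concentration of the type studied by Huang and Tropp (2021). Lemma 5 is a constrained, discrete analogue of the monotonicity of parabolic frequency (Poon, 1996).

## 3 Quadratic growth under random data

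Images live on the periodic grid $(\mathbb Z/n\mathbb Z)^d$ with $N=n^d$ pixels. The dictionary is $Dz=\sum_{j=1}^J a_j*z_j$, with nonzero, finitely supported real filters $a_j$ that do not depend on $n$. Their symbols are $\hat a_j(\omega)=\sum_i a_j(i)e^{-\mathrm i\langle\omega,i\rangle}$.

We take $T=I$ and $L_z=2\lambda_1\sup_\omega\sum_j|\hat a_j(\omega)|^2$. Then $x^{k+1}=(y+\lambda_1Dz^k)/(1+\lambda_1)$. Multiply $D$ and $y$ by $\sqrt{2\lambda_1/(L_z(1+\lambda_1))}$ and put $\lambda=\lambda_2/L_z$. The scheme becomes
$$z^{k+1}=\mathcal S_\lambda(Wz^k+D^Ty),\qquad W:=I-D^TD, \tag{3}$$
and $F(x^{k+1},z^k)=L_z\Phi(z^k)$ with $\Phi(z):=\frac12\|Dz-y\|^2+\lambda\|z\|_1$. We use this scaling from now on and always start at $z^0=0$.

**Assumption 1.** The filters satisfy $\sup_\omega\sum_j|\hat a_j(\omega)|^2<1$, and $y\sim\mathcal N(0,\sigma^2I)$ with $\sigma,\lambda>0$.

The first condition holds automatically after the rescaling. Our object of study is
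$$\mathcal G_n(K):=\tfrac1N\,\mathbb E\,G(z^K),\qquad G(z):=\Phi(z)-\min\Phi .$$

For a minimizer $z^*$, let $r=y-Dz^*$ and $q=D^Tr$. Neither depends on the choice of $z^*$. The set $Z:=\{i:|q_i|\le\lambda/2\}$ contains the atoms that are inactive with a margin. We write $h_Z$ for the restriction of a vector to $Z$. The first result says that $Z$ detects every direction that $D$ nearly annihilates. It needs no convolutional structure.

**Theorem 1 (Growth with high probability).** *Let $D$ be any matrix with $m$ columns and $\|D\|\le1$. Let $y=\Psi(\xi)$, where $\xi$ is a standard Gaussian vector and $\Psi$ is odd and $\sigma$-Lipschitz. For $0<E\le1$, let $\nu(E)$ be the largest diagonal entry of the spectral projector of $D^TD$ for $[0,E)$. With probability at least $1-me^{-c/\nu(E)}$, for all $h$ and $z$,*
$$\|h\|^2\le C\big(E^{-1}\|Dh\|^2+\|h_Z\|^2\big),\qquad \|z-z^*\|^2\le C\big(E^{-1}+\|z\|_\infty\big)G(z). \tag{4}$$
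*The constants $c,C>0$ depend only on $\lambda$ and $\sigma$.*

*Remark 1.* For one filter, $\nu(E)$ is the fraction of frequencies with $|\hat a|^2<E$, which one FFT computes. It is at most a power of $E$ (Lemma 3). Hence, with high probability, the growth constant on a box of fixed width degrades only polylogarithmically in $N$. The theorem also applies to a general $T$, because eliminating $x$ from (1) leaves the matrix $(I+TT^T/\lambda_1)^{-1/2}TD$ (Häusner et al., 2026). It is uninformative if that matrix has a large kernel.

## 4 Dictionaries with one filter

Let $J=1$. On $\mathbb Z^d$, define the sparse eigenvalues and the rate function
$$\phi(s):=\inf_{1\le|\operatorname{supp}v|\le s}\frac{\|a*v\|^2}{\|v\|^2},\qquad R(K):=\min_{s\ge1}\{s+K\phi(s)\}.$$
Heuristically, a given patch of $s$ atoms is fully active with probability about $e^{-s}$, and its slowest mode then shrinks by $e^{-K\phi(s)}$. The next theorem confirms that the best such patch determines the rate.

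**Theorem 2 (Size-independent rate).** *Under Assumption 1 with $J=1$, there is $C=C(a,\lambda,\sigma)$ such that for all $K\ge C$ and all $n\ge K^2$,*
$$\exp\big(-R(K)\log^CK\big)\le\mathcal G_n(K)\le\exp\big(-R(K)/\log^CK\big).$$
*Moreover $R(K)\ge K^{1/C}$, so the gap decays faster than every power of $K$.*

No sparsity or incoherence is assumed. The threshold may be so small that most atoms are active.

**Corollary 1.** *In the following cases, $\mathcal G_n(K)=\exp(-K^{\gamma+o(1)})$ uniformly in $n\ge K^2$.*

**i.** *Isolated zeros. If $\hat a$ has a finite, nonempty set of zeros $\omega_j$, with $|\hat a(\omega)|\asymp|\omega-\omega_j|^{p_j}$ near $\omega_j$, then $\gamma=d/(d+2p)$, where $p=\max_jp_j$. For $d=1$ this covers every symbol that has a zero.*

**ii.** *Curves of zeros. If $d=2$, the filter is even, and $\hat a$ has a nonempty zero set on which its gradient and the curvature of the zero set never vanish, then $\gamma=3/7$.*

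| Filter | $d$ | Symbol, up to scale | $\gamma$ |
|---|---|---|---|
| First difference | 1 | $1-e^{-\mathrm i\omega}$ | $1/3$ |
| Second difference | 1 | $1-\cos\omega$ | $1/5$ |
| Three-pixel average | 2 | $1+e^{-\mathrm i\omega_1}+e^{-\mathrm i\omega_2}$ | $1/2$ |
| Five-point Laplacian | 2 | $2-\cos\omega_1-\cos\omega_2$ | $1/3$ |
| Five-point average | 2 | $1+2\cos\omega_1+2\cos\omega_2$ | $3/7$ |

*Remark 2.* For $T=I$, the growth assumption of Häusner et al. involves only $\|D(z-z^*)\|$, and by (5) below it holds with a constant independent of $n$. The slowdown therefore lies in their subproblem errors $\Delta^k$. These are at most the gap, so they inherit our upper bounds. Conversely, their Theorem 1 and our lower bounds show that $\mathbb E\Delta^k/N$ cannot decay geometrically, uniformly in $n$, for any filter in Corollary 1.

## 5 Overcomplete dictionaries

For $J\ge2$ the dictionary has a large kernel and Theorem 1 gives nothing. If the threshold is well above the noise, the atoms outside $Z$ form small clusters, and we can use a separate Hoffman constant on each.

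**Theorem 3 (Power law).** *Let Assumption 1 hold, and let the filters be a common real multiple of integer-valued filters. There is $c>0$, depending only on the filters, with the following property. If $\lambda/\sigma\ge1/c$, then for all sufficiently large $K$ and all $n\ge K^2$,*
$$\mathcal G_n(K)\le K^{-c\lambda^2/\sigma^2}.$$

A cluster of $s$ atoms can now have condition number exponential in $s$. This limits every solver that depends stably on its input.

**Theorem 4 (Lower bound for Lipschitz solvers).** *Let $d=1$, $a_1=\frac17(3)$, $a_2=\frac17(4,2)$, and $y\sim\mathcal N(0,\sigma^2I)$ with $\sigma\le\lambda$. There is an absolute constant $C$ such that, for $\Gamma\ge2$ and $n\ge C\log\Gamma$, every $\Gamma$-Lipschitz map $\hat z:\mathbb R^n\to\mathbb R^{2n}$ satisfies*
$$\tfrac1n\,\mathbb E\,G(\hat z(y))\ge\lambda^2\,\Gamma^{-C\lambda^2/\sigma^2}.$$

The map $y\mapsto z^K$ is $\sqrt K$-Lipschitz (Lemma 1). For this dictionary and large $\lambda/\sigma$, we therefore obtain $\mathcal G_n(K)=K^{-\Theta(\lambda^2/\sigma^2)}$. A learned solver can converge geometrically in its depth, uniformly in $n$, only if its Lipschitz constant grows exponentially with the depth. This holds for every architecture and training method.

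## 6 Discussion & Conclusion

**Limitations and future work.** Theorems 2–4 concern the denoising of white noise. They cover neither a tomographic forward operator nor natural images. The results are asymptotic in $K$, and Theorem 2 leaves logarithmic factors in the exponent. Theorem 3 needs a large ratio $\lambda/\sigma$, and its constant depends on the size of the integer filter entries. We prove its sharpness for one dictionary only. Which overcomplete dictionaries follow a power law remains open.

**Conclusion.** On large images, the geometric rate given by a Hoffman constant need not describe the expected gap per pixel. For one filter, the rate follows from a variational formula in the sparse eigenvalues. A second filter can lower it to a power law for every solver with a polynomial Lipschitz constant.

## A Preliminaries

Constants $c,C>0$ may change from line to line. Unless stated otherwise they may depend on the filters, $\lambda$ and $\sigma$, but never on $n$ or $K$. We take $K$ large and write $\ell=\log K$ and $h^k=z^k-z^*$. The matrix $D_\Lambda$ consists of the atoms (columns) indexed by $\Lambda$. Two atoms are *adjacent* if their supports meet.

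### A.1 Basic facts

**Optimality and descent.** The residual $r$ is the projection of $y$ onto $\{r:\|D^Tr\|_\infty\le\lambda\}$. Hence $r$ and $q$ are odd, $1$-Lipschitz functions of $y$. Optimality means $|q_i|\le\lambda$ and $q_iz_i^*=\lambda|z_i^*|$. Expanding the square gives
$$G(z)=\tfrac12\|D(z-z^*)\|^2+\sum_i\big(\lambda|z_i|-q_iz_i\big). \tag{5}$$
The $i$-th summand is at least $(\lambda-|q_i|)|z_i|$, and $z_i^*=0$ if $|q_i|<\lambda$.

The proximal gradient inequality (Beck and Teboulle, 2009) states that $\Phi(z^{k+1})+\frac12\|z^{k+1}-z\|^2\le\Phi(z)+\frac12\|z^k-z\|^2$ for all $z$. Taking $z$ to be any minimizer, and then $z=z^k$, gives
$$\|h^{k+1}\|^2+2G(z^{k+1})\le\|h^k\|^2,\qquad \tfrac12\|z^{k+1}-z^k\|^2\le G(z^k)-G(z^{k+1}). \tag{6}$$
Both $G(z^k)$ and $\lambda\|z^*\|_1$ are at most $\Phi(0)=\frac12\|y\|^2$.

**Gaussian inequalities.** Let $\xi,\xi'$ be independent standard Gaussian vectors.

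- If $\Pr(\xi\in\mathcal A)\ge\frac12$, then $\Pr(\operatorname{dist}(\xi,\mathcal A)>u)\le\Pr(\xi_1>u)\le e^{-u^2/2}$. In particular, an odd $\Gamma$-Lipschitz function satisfies $\Pr(|f(\xi)|>u)\le\Pr(\Gamma|\xi_1|>u)$. Any $\Gamma$-Lipschitz function satisfies $\Pr(f>\mathbb Ef+u)\le e^{-u^2/2\Gamma^2}$ (Ledoux, 2001).
- For a Lipschitz vector-valued map $X$ and a convex function $\psi$, we have $\mathbb E\psi(X(\xi)-\mathbb EX)\le\mathbb E\psi\big(\frac\pi2\sum_j\xi_j'\partial_jX(\xi)\big)$ (Pisier, 1986).
- For symmetric matrices $A_j$, we have $\mathbb E\operatorname{tr}\exp(\sum_j\xi_jA_j)\le\operatorname{tr}\exp(\frac12\sum_jA_j^2)$ (Tropp, 2012).

**Hoffman's bound.** If $\{u:Au\le b\}$ is nonempty, the distance from $u$ to it is at most $\|(Au-b)_+\|\max_I\sigma_{\min}(A_I)^{-1}$, where $I$ ranges over linearly independent sets of rows (Güler et al., 1995).

**Stein–Tomas inequality.** For a compact smooth planar arc $\Sigma$ with nonvanishing curvature, $\int_\Sigma|\hat f|^2\le C\|f\|_{L^{6/5}}^2$. The constant is uniform under small smooth perturbations of $\Sigma$ (Stein, 1993).

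### A.2 Auxiliary lemmas

**Lemma 1.** *The map $y\mapsto z^k$ is odd and $\sqrt k$-Lipschitz.*

*Proof.* Oddness is clear from (3). The block matrix $[W,\ D^T]$ has squared norm $\|W^2+I-W\|\le1$, and $\mathcal S_\lambda$ is nonexpansive. So the squared distance between the iterates for $y$ and $y'$ grows by at most $\|y-y'\|^2$ per step. ∎

**Lemma 2 (Reduction to polynomial size).** *Let $\bar{\mathcal G}(K)=\max_{K^2\le n\le4K^2}\mathcal G_n(K)$. For large $K$ and every $n\ge K^2$,*
$$\tfrac12K^{-2d}\,\mathbb E\|z^{K+1}-z^K\|^2\le\mathcal G_n(K)\le\sum_{j\ge0}\bar{\mathcal G}(2^jK),$$
*where the left side is computed on the grid of side $K^2$.*

*Proof.* Each entry of $z^k$ is a fixed function of the data within distance $O(k)$. Hence $f(k):=N^{-1}\mathbb E\Phi(z^k)$ and $N^{-1}\mathbb E\|z^{k+1}-z^k\|^2$ do not depend on $n$ once $n\ge C(k+1)$. The lower bound follows from (6).

For the upper bound, choose $m$ with $4^mK^2\le n<4^{m+1}K^2$. Then
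$$\mathcal G_n(K)=\sum_{j<m}\big[f(2^jK)-f(2^{j+1}K)\big]+\mathcal G_n(2^mK).$$
Evaluating the $j$-th bracket on the grid of side $4^jK^2$ bounds it by $\bar{\mathcal G}(2^jK)$. ∎

## B Analysis of the growth condition

### B.1 Proof of Theorem 1

Let $P$ be the spectral projector and $\nu=\nu(E)$. If $\nu=0$, then $P=0$ and only Step 3 is needed. Define
$$U_i=(1-2|q_i|/\lambda)_+,\qquad X=P\operatorname{diag}(U)P.$$
Then $0\le U\le\mathbf 1_Z$, and $\xi\mapsto U$ is $\Gamma$-Lipschitz with $\Gamma=2\sigma/\lambda$.

**Step 1: the mean.** Each $q_i$ is odd and $\sigma$-Lipschitz in $\xi$. Hence $\mathbb EU_i\ge p:=\frac12\Pr(\sigma|\xi_1|\le\lambda/4)$, and $\mathbb EX\succeq pP$.

**Step 2: the fluctuation.** For every unit vector $v$ and almost every $\xi$,
$$\sum_j\|(\partial_jX)v\|^2=\|P\operatorname{diag}(Pv)\nabla U\|_F^2\le\Gamma^2\sum_iP_{ii}(Pv)_i^2\le\Gamma^2\nu .$$
So $\sum_j(\partial_jX)^2\preceq\Gamma^2\nu I$. The inequalities of Pisier and Tropp give, for $\theta>0$,
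$$\mathbb E\operatorname{tr}e^{-\theta(X-\mathbb EX)}\le m\exp(\pi^2\theta^2\Gamma^2\nu/8).$$
Apply Markov's inequality and optimize over $\theta$. We obtain $X-\mathbb EX\succeq-\frac p2I$, except with probability at most $m\exp(-p^2/(2\pi^2\Gamma^2\nu))$.

**Step 3: the growth bounds.** On this event $\frac p2\|Ph\|^2\le\|(Ph)_Z\|^2$ for all $h$. Also $\|h-Ph\|\le E^{-1/2}\|Dh\|$. Therefore
$$\|h\|\le\big(1+\sqrt{2/p}\big)E^{-1/2}\|Dh\|+\sqrt{2/p}\,\|h_Z\|,$$
which is the first bound in (4). For $h=z-z^*$, identity (5) gives $\|Dh\|^2\le2G(z)$ and $\|h_Z\|^2\le\frac2\lambda\|z\|_\infty G(z)$. This proves the second bound. ∎

## C Analysis of dictionaries with one filter

Fix $b\in\mathbb Z^d$ such that $i\mapsto\langle b,i\rangle$ is injective on the support of $a$. Fix $w\ge1$ such that $D$, $D^T$ and $W$ only link sites at sup-distance at most $w$.

Both $\|Dv\|^2$ and $\|v\|^2$ are additive over the connected components of $\operatorname{supp}v$. So $\phi(s)$ is attained on a connected set, which has diameter $O(s)$. For the same reason, $\|Dv\|^2\ge\phi(s)\|v\|^2$ holds for $s$-sparse vectors on the periodic grid when $s\le K$ and $n\ge K^2$.

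### C.1 Three lemmas

**Lemma 3.** *There is $\kappa>0$ such that $\phi(s)\ge cs^{-1/\kappa}$, and $\nu(E)\le CE^\kappa$ for $E\ge n^{-2}$. Consequently $K^c\le R(K)\le K$ for large $K$.*

*Proof.* Up to a unimodular factor, $\hat a(\omega+tb)$ is a polynomial in $e^{-\mathrm it}$. Its degree and the modulus of its leading coefficient do not depend on $\omega$. So $|\hat a(\omega+tb)|^2<E$ forces $e^{-\mathrm it}$ to lie within $CE^\kappa$ of a root, for a suitable $\kappa>0$. Averaging over $t$ and $\omega$ gives
$$|\{\omega:|\hat a(\omega)|^2<E\}|\le CE^\kappa. \tag{7}$$
Since $\hat a$ is Lipschitz, the corresponding fraction of grid frequencies is at most $C(\sqrt E+C/n)^{2\kappa}$.

An $s$-sparse unit vector has $|\hat v|^2\le s$. For $E=cs^{-1/\kappa}$, at most half of its Fourier mass therefore lies in the set (7), and $\phi(s)\ge E/2$. This gives $R(K)\ge cK^{\kappa/(1+\kappa)}$. Finally, $R(K)\le1+K\phi(1)$ and $\phi(1)<1$. ∎

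**Lemma 4 (Typical data).** *There is a constant $C$ with the following property. Let $K^2\le n\le4K^2$, and let $y$ be white noise with any fixed set of pixels set to zero. With probability at least $\frac12$, the data is* typical, *meaning that*

1. *$\|h\|^2\le\ell^C(\|Dh\|^2+\|h_Z\|^2)$ for all $h$;*
2. *$\|z^k-z^*\|\le1$ for all $k\ge k_1:=\lceil\ell^{2/\kappa+6}\rceil$;*
3. *$\|z^k\|_\infty\le\ell^C$ for all $k$.*

*Proof.* Apply Theorem 1 with $E=\ell^{-2/\kappa}$. It fails with probability at most $Ne^{-c\ell^2}$, and otherwise gives item 1. By Lemma 1, $\|z^k\|_\infty\le\ell\sqrt{k_1}$ for all $k\le k_1$, except with probability $2Nk_1e^{-c\ell^2}$. Also $\|y\|^2\le8\sigma^2N$, except with probability $\frac18$.

On the intersection of these events, (4) and (6) give
$$\|h^{k_1}\|^2\le CN^2\exp\Big(-\frac{ck_1}{\ell^{2/\kappa}+\ell\sqrt{k_1}}\Big)\le1.$$
Since $\|h^k\|$ is nonincreasing, item 2 follows. Then $\|z^k-z^{k_1}\|\le2$ for $k\ge k_1$, which gives item 3. ∎

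The last lemma shows that changes of the active set cannot suddenly remove a slow error.

**Lemma 5 (Monotone Rayleigh quotient).** *Let $\mathcal C$ be a closed convex set containing $0$, and let $c_0I\preceq A\preceq I$ with $c_0>0$. Let $h^0\in\mathcal C\setminus\{0\}$ and $h^{k+1}=\Pi_{\mathcal C}(Ah^k)$. Then $\rho_k=\langle h^k,Ah^k\rangle/\|h^k\|^2$ is well defined and nondecreasing, and*
$$\|h^{k+1}\|^2\le\rho_k\|h^k\|^2,\qquad\|h^{k+j}\|\ge\|h^k\|\,e^{-C(1+j(1-\rho_k))},$$
*where $C$ depends only on $c_0$.*

*Proof.* Consider one step $h\mapsto h^+$ and put $t=\|h^+\|/\|h\|$. The projection satisfies $\langle Ah-h^+,u-h^+\rangle\le0$ for all $u\in\mathcal C$. The choice $u=h$ gives $\rho+t^2\le2t$. So $t\ge c_0/2$, and $\rho^+$ is defined.

Let $g=\sqrt{\rho\rho^+}$. By Cauchy–Schwarz, $\langle Ah,h^+\rangle\le gt\|h\|^2$. The choices $u=0$ and $u=h$ now give
$$t\le g\le\sqrt\rho,\qquad\rho+t^2\le gt+t.$$
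The second inequality reads $(1-t)(g-t)\le g-\rho$. Hence $\rho\le g\le\rho^+$ and $(g-t)^2\le\rho^+-\rho$. It follows that
$$1-t\le1-\rho+\sqrt{\rho^+-\rho}.$$
Summed over $j$ steps starting at $k$, the right side is at most $j(1-\rho_k)+\sqrt{j(1-\rho_k)}$. Conclude with $\log(1/t)\le(2/c_0)(1-t)$. ∎

### C.2 Proof of the upper bound in Theorem 2

We compare the data with nearby typical data. First let $K^2\le n\le4K^2$. Put $R=R(K)$, $s=\lfloor R/2\rfloor$ and $t=s/\ell^{C_0}$, with $C_0$ fixed in Step 2. The definition of $R$ gives $\phi(s)\ge R/(2K)$.

**Step 1: few atoms lose their margin.** With probability at least $1-e^{-ct}$, there is a typical $y'$ with $\|y-y'\|\le\sqrt t$. Fix such $y$ and $y'$, and any minimizer $z^*$ for $y$. Let $Z'$ be the set $Z$ belonging to $y'$, and put
$$\Lambda=\{i\in Z':|q_i(y)|>3\lambda/4\},\qquad Y=Z'\setminus\Lambda,\qquad[h]=\|Dh\|+\|h_Y\|.$$
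Since $q$ is $1$-Lipschitz, $|\Lambda|\le16t/\lambda^2$. The minimizers for $y$ and $y'$ both vanish on $Y$. By (5),
$$G(z)\ge c\min([h]^2,[h])\qquad\text{for }h=z-z^*. \tag{8}$$

**Step 2: slow directions are nearly sparse.** Let $A=\frac12(D^TD+\operatorname{diag}\mathbf 1_{Z'})$. Since $y'$ is typical, $\ell^{-C}I\preceq A\preceq I$. Choose $m\le\ell^C$ with $\|(I-A)^m\|\le e^{-\ell^2}$, and put $Q=\sum_{j<m}(I-A)^j$.

For any $h$, let $v=\frac12Qh_\Lambda$. This vector has at most $|\Lambda|(2wm+1)^d$ nonzero entries. That number is at most $s$ if $C_0$ is large. From $QA=I-(I-A)^m$ we get
$$h-v=(I-A)^mh+\tfrac12Q(D^TDh+h_Y),\qquad\|h-v\|\le e^{-\ell^2}\|h\|+m[h].$$
Moreover $\sqrt{\phi(s)}\,\|v\|\le\|Dv\|\le[h]+\|h-v\|$. So $\|h\|\le\phi(s)^{-1/2}([h]+2\|h-v\|)$. Since $\phi(s)\ge1/K$, the term with $e^{-\ell^2}$ can be absorbed, and
$$\|h\|\le M[h],\qquad M:=\ell^C\sqrt{K/R}. \tag{9}$$

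**Step 3: contraction.** By Lemmas 1 and 4, $\|z^{k_1}(y)-z^*(y')\|\le\sqrt{k_1t}+1$. Also $\|Dz^*-Dz^*(y')\|\le2\sqrt t$. Hence $[h^{k_1}]\le\ell^C\sqrt t$. By (9) and (6), $\|h^k\|\le M\ell^C\sqrt t$ for all $k\ge k_1$. Combining (6), (8) and (9),
$$\|h^k\|^2\ge\|h^{k+1}\|^2+c\min\big(\|h^{k+1}\|^2/M^2,\ \|h^{k+1}\|/M\big).$$

As long as $k\ge k_1$ and $\|h^{k+1}\|\ge M$, each step divides the squared error by at least $1+c/(M^2\ell^C\sqrt t)$. We have $K/(M^2\ell^C\sqrt t)\ge\sqrt R/\ell^{C'}\ge K^c$. So $\|h^k\|\le M$ for all $k\ge K/2$. From then on, each step divides the squared error by at least $1+c/M^2$. Therefore
$$G(z^K)\le\tfrac12\|h^{K-1}\|^2\le M^2e^{-cK/M^2}.$$

**Step 4: expectation.** On the exceptional event of Step 1, use $G(z^K)\le\frac12\|y\|^2$ and Cauchy–Schwarz. This contributes at most $Ce^{-ct}$ per pixel. Since $R\ge K^c$, we obtain $\bar{\mathcal G}(K)\le\exp(-R(K)/\ell^C)$.

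Now apply Lemma 2 and fix a large constant $C_1$. The function $R$ is nondecreasing, so each of the $O(\ell)$ terms with $2^jK\le K^{C_1}$ is at most $\exp(-R(K)/(C_1\ell)^C)$. The remaining terms are at most $\exp(-(2^jK)^c)$, and they sum to at most $e^{-K}$. ∎

### C.3 Proof of the lower bound in Theorem 2

We make an extremal set of atoms active, show that the iteration is slow there, and isolate that set from the surrounding noise. By Lemma 2 it suffices to work with $n=K^2$.

Let $s\le K$ attain $R=R(K)$, and write $\phi=\phi(s)\ge K^{-C}$. Take a unit vector $v$ with connected support $\Lambda$ such that $|\Lambda|\le s$ and $\|Dv\|^2=\phi$. Let $\Lambda_\varrho$ be the set of sites within sup-distance $\varrho$ of $\Lambda$. Steps 1 and 2 take place on $\mathbb Z^d$. The resulting vector has support of diameter $O(K)$, so it transfers to the grid.

**Step 1: a sign pattern.** The function $t\mapsto\hat a(tb)$ has finitely many zeros modulo $2\pi$. The sets of odd multiples of $\pi/\tau$ are disjoint for different powers of two $\tau$. So for some such $\tau$, the function has no zero at these points. Put
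$$\epsilon_i=(-1)^{\lfloor\langle b,i\rangle/\tau\rfloor}.$$
This pattern changes sign when $\langle b,i\rangle$ increases by $\tau$. Hence it is a finite combination of plane waves with frequencies $\omega_j=j\pi b/\tau$, $j$ odd, and $\hat a(\omega_j)\ne0$.

**Step 2: a dual certificate of small norm.** Let $m=\lceil\ell^2\rceil$. Let $\theta$ be the probability distribution on $\{-1,0,1\}^d$ with $\hat\theta(\omega)=\prod_{l=1}^d\cos^2(\omega^{(l)}/2)$. The cutoff $\chi=\mathbf 1_{\Lambda_m}*\theta^{*m}$ takes values in $[0,1]$, equals $1$ on $\Lambda$, and vanishes outside $B=\Lambda_{2m}$.

Each continuous function $(1-|\hat a(\omega)|^2)\,\hat\theta(\omega-\omega_j)$ has maximum below $1$. By Plancherel's identity,
$$\|W^m(\chi\epsilon)\|\le C|\Lambda_m|e^{-cm}\le e^{-c'\ell^2}.$$
Define $r^0=\lambda D\sum_{j<m}W^j(\chi\epsilon)$. Then $D^Tr^0=\lambda(I-W^m)(\chi\epsilon)$ and $\|r^0\|\le\lambda m\sqrt{|B|}$.

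We now make this certificate exact. Let $\delta=K^{-C_2}$. Let $\tilde q$ equal $\lambda\epsilon$ on $\Lambda$ and $(\lambda-\delta)\chi\epsilon$ elsewhere, so that $\|\tilde q-D^Tr^0\|\le2\delta\sqrt{|B|}$. Set
$$r^\dagger=r^0+D_B(D_B^TD_B)^{-1}(\tilde q-D^Tr^0)_B .$$
The correction has norm at most $2\delta\sqrt{|B|/\phi(|B|)}$. By Lemma 3 this is below $\lambda/4$ for large $C_2$. Thus $D^Tr^\dagger=\tilde q$ on $B$, and $|D^Tr^\dagger|\le\lambda/2$ outside $B$. Altogether, $r^\dagger$ is supported in $\Lambda_{Cm}$ and
$$D^Tr^\dagger=\lambda\epsilon\ \text{ on }\Lambda,\qquad|D^Tr^\dagger|\le\lambda-\delta\ \text{ off }\Lambda,\qquad\|r^\dagger\|^2\le s\ell^C. \tag{10}$$

**Step 3: a slow instance.** Let $\eta=\delta/K$ and $k_0=\lfloor1/(4\phi)\rfloor$. Define
$$u_0=\eta\,\epsilon\mathbf 1_\Lambda,\qquad u_1=u_0+\eta v/2,\qquad y_j=r^\dagger+Du_j .$$
By Lemma 1, $\|z^{k_0}(y_0)-z^{k_0}(y_1)\|\le\sqrt{k_0\phi}\,\eta/2\le\eta/4$, whereas $\|u_0-u_1\|=\eta/2$. So one of the two pairs, which we call $(y^\dagger,u)$, satisfies $\|z^{k_0}(y^\dagger)-u\|\ge\eta/8$.

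Let $y$ be any data with $\|y-y^\dagger\|\le\eta':=\eta\sqrt\phi/32$. Put
$$z^*=u+(D_\Lambda^TD_\Lambda)^{-1}D_\Lambda^T(y-y^\dagger).$$
Then $\|z^*-u\|\le\eta/32$, so $z^*$ has signs $\epsilon$ on $\Lambda$. The residual $y-Dz^*$ differs from $r^\dagger$ by a vector of norm at most $\eta'$ that is orthogonal to the atoms in $\Lambda$. By (10), $q=\lambda\epsilon$ on $\Lambda$ and $|q|\le\lambda-\delta/2$ elsewhere. So $z^*$ is a minimizer. Lemma 1 and (6) give
$$\|h^{k_0}\|\ge\eta/16,\qquad\|h^k\|\le\|z^*\|\le3\eta\sqrt s\le\delta/2\quad\text{for all }k.$$

The update reads $z^{k+1}=\mathcal S_\lambda(z^*+q+Wh^k)$. It therefore vanishes off $\Lambda$, and on $\Lambda$ it is
$$h^{k+1}=\Pi_{\mathcal C}(Ah^k),\qquad A=I-D_\Lambda^TD_\Lambda,\qquad\mathcal C=\{h:\epsilon_i(z_i^*+h_i)\ge0\ \text{for all } i\in\Lambda\}.$$
By Assumption 1, $cI\preceq A\preceq(1-\phi)I$, so Lemma 5 applies.

If $k_0\ge1$, the lemma gives $(\eta/16)^2\le9\eta^2s\,\rho_{k_0}^{k_0}$, and hence $1-\rho_{k_0}\le C\ell\phi$. If $k_0=0$, then $\phi>\frac14$ and this bound is trivial. We conclude that $\|h^K\|\ge\eta e^{-C(1+K\phi\ell)}$. This follows from Lemma 5 if $K\ge k_0$, and from monotonicity of $\|h^k\|$ otherwise. Since $\|h^{K+1}\|\le(1-\phi)\|h^K\|$,
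$$\|z^{K+1}(y)-z^K(y)\|\ge\phi\|h^K\|\ge e^{-C\ell R}. \tag{11}$$

**Step 4: isolation from the noise.** Let $H\le\ell^C$ be one more than the bound in item 3 of Lemma 4. Put $L=\lceil H\ell^3\rceil$ and $U=\Lambda_{5L}$. For white noise $y$, consider the event that
$$\|y\mathbf 1_U-y^\dagger\|\le\eta'\quad\text{and}\quad y\mathbf 1_{U^c}\text{ is typical}.$$
The two conditions are independent. Integrating the Gaussian density over a cube of side $\eta'/\sqrt{|U|}$ shows that the event has probability at least
$$\tfrac12\exp(-C\|y^\dagger\|^2-C\ell|U|)\ge e^{-s\ell^C}.$$

On this event, split $y$ into $y^{\rm in}=y\mathbf 1_{\Lambda_L}$ and $y^{\rm out}=y-y^{\rm in}$. Step 3 applies to $y^{\rm in}$, and $y^{\rm out}$ lies within $\eta'$ of $y\mathbf 1_{U^c}$. By Lemma 1, the iterates $\zeta^k=z^k(y^{\rm out})$ satisfy $\|\zeta^k\|_\infty\le H$ for $k\le K+1$.

On $\Lambda_{4L}$ we have $|D^Ty^{\rm out}|\le\eta'\le\lambda/4$ and $|W\zeta^k|\le CH$. Hence, at these sites,
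$$|\zeta_i^{k+1}|\le\big(|(W\zeta^k)_i|-\lambda/2\big)_+\le(1-c/H)\,|(W\zeta^k)_i|.$$
Since $\|W\|\le1$, this gives $\|\zeta^{k+1}_{\Lambda_\varrho}\|\le(1-c/H)\|\zeta^k_{\Lambda_{\varrho+w}}\|$ for $\varrho\le4L$. Iterate backwards from $\varrho=3L$, for $\lfloor L/w\rfloor$ steps or until time $0$. We obtain
$$\|\zeta^k_{\Lambda_{3L}}\|\le e^{-c\ell^3}H\sqrt N\le\lambda/4.$$

So $p^{\rm out}=W\zeta^k+D^Ty^{\rm out}$ has modulus at most $\lambda/2$ on $\Lambda_{2L}$. Therefore the $\zeta^k$ vanish on $\Lambda_{2L}$, and $p^{\rm out}$ vanishes on $\Lambda_{L-w}$. On the other hand, $p^{\rm in}=Wz^k(y^{\rm in})+D^Ty^{\rm in}$ vanishes outside $\Lambda_{2L}$ and has modulus at most $\eta'$ outside $\Lambda_{L-w}$. Thus, at every site,
$$\mathcal S_\lambda(p^{\rm in}+p^{\rm out})=\mathcal S_\lambda(p^{\rm in})+\mathcal S_\lambda(p^{\rm out}).$$
By induction, $z^k(y)=z^k(y^{\rm in})+\zeta^k$ for $k\le K+1$, with the first term supported on $\Lambda$ and the second off $\Lambda$. So (11) holds for $y$ with probability at least $e^{-s\ell^C}$. Since $s\le R$, Lemma 2 completes the proof. ∎

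### C.4 Proof of Corollary 1

If $\phi(s)\asymp s^{-\alpha}$, then $R(K)\asymp K^{1/(1+\alpha)}$. It remains to find $\alpha$. Complex test vectors are allowed, because $D$ is real and we may pass to the real or imaginary part. Let $\psi\ne0$ be a smooth bump function.

**Case i.** Here (7) holds with $\kappa=d/(2p)$, so $\phi(s)\ge cs^{-2p/d}$.

Conversely, let $\omega_0$ be a zero of order $p$. Put $\psi_L(i)=\psi(i/L)$ and $v_i=e^{\mathrm i\langle\omega_0,i\rangle}\psi_L(i)$. With $\nabla_l$ the difference operator in direction $l$, Plancherel's identity gives
$$\|Dv\|^2\le C\sum_l\|\nabla_l^p\psi_L\|^2\le CL^{-2p}\|v\|^2.$$
The support has $O(L^d)$ sites, so $\alpha=2p/d$.

**Case ii.** Apply the Stein–Tomas inequality to $\sum_iv_i\psi(\cdot-i)$, with $\psi\ge0$ supported in so small a ball that $\hat\psi$ has no zero on $[-\pi,\pi]^2$. This gives $\int_{\{\hat a=t\}}|\hat v|^2\le C\|v\|_{6/5}^2$ for all small $|t|$. For $s$-sparse $v$ and small $E$, the coarea formula and Hölder's inequality yield
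$$\int_{\{|\hat a|^2<E\}}|\hat v|^2\le C\sqrt E\,s^{2/3}\|v\|^2 .$$
As in Lemma 3, this implies $\phi(s)\ge cs^{-4/3}$.

For the converse we use Knapp's example. At a zero $\omega_0$, let $e$ be the unit vector along $\nabla\hat a(\omega_0)$, and put
$$v_i=e^{\mathrm i\langle\omega_0,i\rangle}\,\psi\big(\langle i,e\rangle/L^2,\ \langle i,e^\perp\rangle/L\big).$$
Expand the envelope in $a*v$ by Taylor's formula. The constant term vanishes, the linear term contains only the derivative along $e$, and all second derivatives are $O(L^{-2})$. So $|Dv|\le CL^{-2}$ on a support of $O(L^3)$ sites, while $\|v\|^2\asymp L^3$. Hence $\alpha=4/3$. ∎

For the five-point average, write $c_j=\cos\omega_j$. On the zero set $c_1+c_2=-\frac12$, the gradient does not vanish. The curvature is a nonzero multiple of $(c_1+c_2)(1-c_1c_2)\ne0$, so case ii applies.

## D Analysis of overcomplete dictionaries

### D.1 Proof of Theorem 3

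Let $K^2\le n\le4K^2$. Call the connected components of $Z^c$ *clusters*. In this proof, $c_0,c_1,C_0,C_1$ depend only on the filters.

**Step 1: clusters are small.** Fix a set $\Lambda$ of $s$ atoms. The function $\|q_\Lambda\|$ is $1$-Lipschitz in $y$. Its mean is at most $\sigma\sqrt s$, because $\mathbb Eq_i^2\le\sigma^2$. For $\lambda\ge4\sigma$, concentration gives
$$\Pr(\Lambda\subseteq Z^c)\le e^{-s\lambda^2/(32\sigma^2)}.$$
The adjacency graph has bounded degree, so there are at most $JNC_1^s$ connected sets of size $s$. Take $s=\lceil c_0\ell\rceil$, with $c_0$ fixed in Step 3. If $\lambda/\sigma$ is large, every cluster has fewer than $s$ atoms, except with probability $K^{-c_1\lambda^2/\sigma^2}$.

Outside a further event of probability $e^{-c\ell^2}$, we have $\|y\|_\infty,\|r\|_\infty\le\ell$, and $\|z^k\|_\infty\le H:=\ell\sqrt K$ for all $k\le K$. The last bound uses Lemma 1.

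**Step 2: the Hoffman constant of a cluster.** Fix a minimizer $z^*$. For a cluster $\Lambda$, let
$$\mathcal P_\Lambda=\{u\in\mathbb R^\Lambda:D_\Lambda u=D_\Lambda z^*_\Lambda,\ \|u\|_1\le\|z^*_\Lambda\|_1\}.$$
Choosing a point of $\mathcal P_\Lambda$ on each cluster, and zero on $Z$, gives a minimizer.

Write $u=u^+-u^-$ with $u^\pm\ge0$, and divide the equations by the common factor of the filters. The resulting system of inequalities has an integer matrix $A$ with at most $2s$ columns, each of bounded norm. For independent rows $I$, the matrix $A_IA_I^T$ has determinant at least $1$ and trace at most $C_0s$. Since $x\le e^x$, the product of all its eigenvalues except the smallest is at most $e^{C_0s}$. So $\sigma_{\min}(A_I)^2\ge e^{-C_0s}$. With $h=z-z^*$, Hoffman's bound gives
$$\operatorname{dist}(z_\Lambda,\mathcal P_\Lambda)^2\le Ce^{C_0s}\big(\|Dh_\Lambda\|^2+(\|z_\Lambda\|_1-\|z^*_\Lambda\|_1)^2\big).$$

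**Step 3: growth.** Let $\|z\|_\infty\le H$ and $g_\Lambda=\sum_{i\in\Lambda}(\lambda|z_i|-q_iz_i)$, so that $0\le g_\Lambda\le2\lambda sH$. We have
$$\lambda(\|z_\Lambda\|_1-\|z^*_\Lambda\|_1)=g_\Lambda+\langle r,Dh_\Lambda\rangle,\qquad|\langle r,Dh_\Lambda\rangle|\le C\ell\sqrt s\,\|Dh_\Lambda\|.$$
By (5), $\sum_\Lambda g_\Lambda\le G(z)$ and $\|h_Z\|^2\le CH\,G(z)$. Different clusters cover disjoint sets of pixels, so
$$\sum_\Lambda\|Dh_\Lambda\|^2=\|Dh-Dh_Z\|^2\le CH\,G(z).$$
Let $Z^*$ be the set of minimizers and choose $c_0=1/(10C_0)$. Summing over the clusters gives
$$\operatorname{dist}(z,Z^*)^2\le\ell^Ce^{C_0s}H\,G(z)\le K^{2/3}G(z).$$

**Step 4: conclusion.** Inequality (6) holds for every minimizer. So each of the first $K$ steps divides $\operatorname{dist}(z^k,Z^*)^2$ by at least $1+2K^{-2/3}$. On the event of Step 1, it follows that $G(z^K)\le K^Ce^{-cK^{1/3}}$.

Off that event, use $G(z^K)\le\frac12\|y\|^2$ and Cauchy–Schwarz. We obtain $\bar{\mathcal G}(K)\le CK^{-c_1\lambda^2/(2\sigma^2)}$. Summing the geometric series in Lemma 2 proves the theorem. ∎

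### D.2 Proof of Theorem 4

Scaling $y,z,\lambda,\sigma$ by a common factor preserves $\Gamma$ and $G/\lambda^2$. So we may assume $\lambda=3/7$. All constants below are absolute. The atoms are $e_i=\frac37\delta_i$ and $f_i=\frac17(4\delta_i+2\delta_{i+1})$. The residual $r$ is the projection of $y$ onto
$$\{r:\ |r_i|\le1,\ |4r_i+2r_{i+1}|\le3\ \text{ for all }i\}.$$

**Step 1: two small pixels cut the signal.** Given its neighbors, $r_i$ is the projection of $y_i$ onto an interval. This interval always meets $[-\frac12,\frac12]$. It contains $[-\frac14,\frac14]$ if $|r_{i-1}|\le\frac12$.

Hence $|y_{i-1}|,|y_i|\le\frac18$ implies first $|r_{i-1}|\le\frac12$ and then $r_i=y_i$. The three atoms touching pixel $i$ then have $|q|\le\lambda-\frac1{14}$, so their coefficients vanish in every minimizer.

**Step 2: an ill-conditioned cluster.** Let $m=\lceil\log_2\Gamma\rceil+1$ and $\Lambda=\{e_0,f_0,\dots,f_{m-1}\}$, with signs $\epsilon=(-1,-1,1,\dots,1)$. On the pixels $0,\dots,m$, the matrix $D_\Lambda$ is triangular with diagonal $(\frac37,\frac27,\dots,\frac27)$. Since $\|D_\Lambda\|\le1$,
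$$\sigma_{\min}(D_\Lambda)\ge\det D_\Lambda\ge(2/7)^{m+1}.$$

Let $\bar r=(-1,\frac12,\dots,\frac12)$. Consider data with
$$|y_i|\le\tfrac18\ \text{ for }i\in\{-2,-1,m+1,m+2\},\qquad(y_0,\dots,y_m)=\bar r+D_\Lambda u,\qquad\epsilon_ju_j\in[1,6]. \tag{12}$$
By Step 1, no atom touching pixel $-1$ or pixel $m+2$ is active. So every minimizer restricts to a minimizer of the problem on the pixels $0,\dots,m+1$.

The vector $u$ satisfies the optimality conditions of that problem, with residual $(\bar r,y_{m+1})$. Indeed $q=\lambda\epsilon$ on $\Lambda$, and every other atom touching these pixels has $|q|\le\lambda-\frac1{14}$. Hence $z^*_\Lambda=u$, whatever the data outside the window.

**Step 3: two close instances.** Let $v=(-\frac43,1,-\frac12,\dots,(-\frac12)^{m-1})$. The sum $D_\Lambda v$ telescopes to $\frac27(-\frac12)^{m-1}\delta_m$. So $\|D_\Lambda v\|\le1/(2\Gamma)$, while $\|v\|\ge1$.

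If $\epsilon_ju_j\in[3,4]$ for all $j$, then both $u$ and $u+v$ are admissible in (12). Keep all other pixels fixed. The two outputs of $\hat z$ differ by at most $\frac12$. So for one of the two instances, $h=\hat z-z^*$ satisfies $\|h_\Lambda\|\ge\frac14$.

Let $g$ be the part of (5), at $z=\hat z$, that comes from the pixels $0,\dots,m$ and the atoms touching them. For that instance,
$$\tfrac14(2/7)^{m+1}\le\|D_\Lambda h_\Lambda\|\le\sqrt{2g}+14g .$$
Hence $g\ge e^{-Cm}$.

**Step 4: expectation.** Condition on the data outside the window $-2,\dots,m+2$. The window data in (12) with $\epsilon_ju_j\in[3,4]$ has volume $4^{-4}\det D_\Lambda\ge e^{-Cm}$. The pairing in Step 3 is a translation. So $g\ge e^{-Cm}$ on a subset of (12) with at least half this volume.

All coordinates in (12) are bounded by an absolute constant, and $\sigma\le3/7$. The Gaussian density there is therefore at least $e^{-Cm/\sigma^2}$. It follows that $\mathbb Eg\ge e^{-Cm/\sigma^2}$.

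The grid contains $\lfloor n/(m+5)\rfloor$ disjoint windows, and they involve disjoint nonnegative terms of (5). Summing over them gives
$$\tfrac1n\,\mathbb E\,G(\hat z(y))\ge e^{-Cm/\sigma^2}\ge\lambda^2\,\Gamma^{-C'\lambda^2/\sigma^2}.\qquad∎$$
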